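# An anchored Newton method for asymmetric variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We globalize Newton's method for a solvable monotone variational inequality problem $VI(X,F)$ with continuously differentiable $F$ by means of a gap function anchored at the starting point. If the Jacobian is positive definite on $X$, the iterates converge without any assumption on level sets, and they converge quadratically if it is also Lipschitz continuous near the solution. The main result concerns quasi-self-concordant mappings, which need be neither gradients nor strongly monotone. For any closed convex $X$, and any norm with a prox-function of degree $\nu\ge2$, the regularized gap after $k$ iterations is $O\big((1+k^{1/\nu}/(80\rho))^{-k/8}\big)$. Here $\rho\geq 1$ bounds the product of the quasi-self-concordance constant and the initial distance, and is not known to the algorithm. For $\ell_\nu$ norms, high dimension and high accuracy, we prove that the resulting number of evaluations is optimal among deterministic methods up to a factor depending only on $\nu$.

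*Key words:* variational inequality problem, Newton's method, gap function, quasi-self-concordance, global rate of convergence, quadratic convergence.

## 1. Introduction

Let $X\subseteq R^n$ be a nonempty closed convex set and let $F$ be a continuously differentiable mapping with Jacobian $F'$. The variational inequality problem $VI(X,F)$ asks for a point $x^*\in X$ with
$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all } y\in X .$$
When $F'$ is asymmetric, there is no objective function with which to control Newton's method far from a solution. A standard substitute is the regularized gap function of Fukushima [8] and Auchmuty [1],
$$f(x):=\max_{y\in X}\Big\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2\Big\}.$$
They take $\|x\|^2=\langle x,Gx\rangle$ with $G$ symmetric positive definite. We allow any norm, and denote its dual by $\|\cdot\|_*$.

Taji, Fukushima and Ibaraki [17] used $f$ to globalize Newton's method for strongly monotone $F$. Zhang and Yang [20] added a trust region step and proved convergence when $F'$ is positive definite on $X$ and the initial level set of $f$ is bounded. Their quadratic rate requires a polyhedral $X$, strong monotonicity, strict complementarity, a small $G$ and a locally Lipschitz Jacobian. They give no estimate of the work done before the fast local phase begins.

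Later work has relaxed these hypotheses. Solodov and Svaiter [16] obtained global convergence for solvable monotone problems. Fast local convergence is known under error bounds; see Li et al. [11] and Lee and Wright [10]. For monotone mappings with Lipschitz Jacobian, global estimates were given by Monteiro and Svaiter [12], and the optimal exponent in the complexity $\varepsilon^{-2/5}$ was recently established in [9, 18, 19]. This rate is sublinear. The global linear rates that we know for such problems depend on a modulus of strong monotonicity or on an error bound constant.

More is known when $F$ is a gradient. For the quasi-self-concordant functions of Bach [2], Newton-type methods converge linearly without strong convexity. Carmon et al. [4] and Doikov [6] need $(MR)^{2/3}$ steps, multiplied by logarithmic factors, in the Euclidean norm. Here $M$ is the quasi-self-concordance constant and $R$ is the initial distance to a solution. Non-Euclidean acceleration for minimization is studied in [5]. All these analyses use the values of an objective function.

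In this paper we obtain a global theory of this kind for asymmetric problems and general norms. We call $F$ quasi-self-concordant with constant $M$ if
$$\|(F'(y)-F'(x))(y-x)\|_*\le M\langle F(y)-F(x),y-x\rangle\quad\text{for all }x,y\in X. \tag{1}$$
For solvable monotone problems we construct one algorithm with the following properties.

1. If $F'$ is positive definite on $X$, the iterates converge to the solution, whether or not the level sets of $f$ are bounded (Theorem 4.1).
2. Under (1), with a prox-function of degree $\nu\ge2$ (Definition 2.1), the gap $f(x^k)$ is reduced below $e^{-K}$ times an explicit initial quantity, $K\geq1$, after
$$O\Big((\rho K)^{\nu/(\nu+1)}+\frac{K}{\ln(2+K/\rho^{\nu})}\Big),\qquad \rho=\max\{1,MR\}, \tag{2}$$
evaluations of $F$ and $F'$, line searches included (Theorem 4.2 and Corollary 5.1). The implied constant depends only on $\nu$. The algorithm uses neither $M$ nor $R$.
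3. If the solution set is bounded, and near it $F'$ is Lipschitz continuous and an error bound holds, then convergence is Q-quadratic (Theorem 4.3). Polyhedrality, strict complementarity and a restriction on $G$ are not needed.
4. For $\ell_\nu$ norms in high dimension and $K\ge\max\{1,\ln\rho\}$, no deterministic method improves the order of (2), even for smooth mappings with positive definite Jacobian and bounded level sets (Theorem 5.1 and Corollary 5.1).

Properties 1 and 3 give the conclusions of [20] under weaker hypotheses, and are of a type known from [10, 11, 16]. Properties 2 and 4 are the main contribution. To our knowledge, (2) is the first such bound for asymmetric problems. For $\nu=2$ its leading term is $(\rho K)^{2/3}$, so asymmetry costs nothing in comparison with [4, 6].

Our merit function is a gap function whose regularizing term is centered at $x^0$ instead of the current point. Such smoothed gaps go back to Nesterov [14]. For $X=R^n$ and the Euclidean norm, ours reduces to the potential used by Jiang and Yoon [9] for anchored methods. Damping an unsuccessful step instead of discarding it is an idea of Carmon et al. [3]. The new ingredients are a descent inequality for this gap function along a Newton direction, valid in any norm, and a line search whose cost is paid for by the descent it produces.

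Section 2 collects preliminary facts and Section 3 states the algorithm. Section 4 contains the convergence theorems, Section 5 the lower bound, and Section 6 some closing comments.

## 2. Preliminaries

Throughout, $F$ is continuously differentiable on an open set containing $X$ and monotone on $X$, and the solution set $S$ is nonempty. We write $|\cdot|$ for the Euclidean norm. Distances to $S$ are Euclidean, and $H(x)$ is the Euclidean projection of $x-F(x)$ onto $X$.

We use three standard facts [7]. A point $x$ belongs to $S$ if and only if $x=H(x)$. The set $S$ is closed and convex, and consists of the $x\in X$ with $\langle F(y),x-y\rangle\le0$ for all $y\in X$ (Minty's lemma). A variational inequality on $X$ with a continuous, strictly monotone and coercive mapping has exactly one solution.

**Lemma 2.1** *(i) $\langle F'(x)h,h\rangle\ge0$ for $x\in X$ and $h\in X-X$.*

*(ii) There is $c>0$ with $f(x)\ge c|x-H(x)|^2$ on $X$. Moreover, $x\in X$ solves $VI(X,F)$ if and only if $f(x)=0$.*

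*(iii) If $S$ is bounded, $x^k\in X$ and $f(x^k)\to0$, then $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* (i) This follows from monotonicity in the relative interior of $X$, and by continuity elsewhere.

(ii) Choose $C\ge1$ with $\|\cdot\|^2\le C|\cdot|^2$. Since $\langle F(x),x-H(x)\rangle\ge|x-H(x)|^2$, the point $y=x+(H(x)-x)/C$ gives the inequality with $c=1/(2C)$. Clearly $f=0$ on $S$.

(iii) Testing the definition of $f$ at $x+t(y-x)$ and optimizing over $t\in(0,1]$ gives
$$\langle F(x),x-y\rangle\le2f(x)+\sqrt{2f(x)}\,\|x-y\|\quad\text{for } x,y\in X.$$
Suppose $\operatorname{dist}(x^k,S)\ge\delta>0$ along a subsequence. Fix $x^*\in S$ and choose $v^k=x^*+\tau_k(x^k-x^*)$ with $\tau_k\in(0,1]$ and $\operatorname{dist}(v^k,S)=\delta$. The sequence $\{v^k\}$ is bounded. For $y\in X$, monotonicity gives
$$\langle F(y),v^k-y\rangle\le\tau_k\langle F(x^k),x^k-y\rangle\le2f(x^k)+\sqrt{2f(x^k)}\,\tau_k\|x^k-y\|\to0 .$$
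By Minty's lemma every accumulation point of $\{v^k\}$ lies in $S$, a contradiction. □

Condition (1) is preserved by sums and positive multiples. Integration along $[x,y]$ shows that it holds if $F$ is twice continuously differentiable and
$$\|F''(x)[h,h]\|_*\le M\langle F'(x)h,h\rangle\quad\text{for }x\in X,\ h\in X-X. \tag{3}$$
For $F=\nabla\varphi$ this is the usual quasi-self-concordance of $\varphi$, which covers logistic, exponential and soft-maximum functions [6]. Adding any monotone affine mapping, however asymmetric, does not increase $M$. A $\mu$-strongly monotone mapping with $L$-Lipschitz Jacobian satisfies (1) with $M=L/\mu$. The mapping $F(x)=e^x-1$ on $R$ satisfies (1) with $M=1$; it is not strongly monotone, and the level set $\{f\le f(x^0)\}$ is unbounded for $x^0\ge\ln2$.

**Definition 2.1** Let $x^0\in X$ and $2\le\nu<\infty$. A continuously differentiable function $\omega:R^n\to R$ is a *prox-function of degree $\nu$* centered at $x^0$ if $\omega(x^0)=0$, $\nabla\omega(x^0)=0$ and
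$$V(y,x):=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle\ge\frac1\nu\|y-x\|^\nu\quad\text{for all }x,y\in X .$$

For a $G$-norm we take $\omega(y)=\frac12\|y-x^0\|^2$ and $\nu=2$. For the $\ell_\nu$ norm we take $\omega(y)=2^{\nu-2}\|y-x^0\|^\nu/\nu$; the required inequality is [15, Lemma 4], applied to each coordinate. We put $\nu':=\nu/(\nu-1)$.

**Definition 2.2** For $z\in X$ and $b>0$, the *anchored gap function* is
$$\Phi(z,b):=\max_{y\in X}\{b\langle F(z),z-y\rangle-\omega(y)\}.$$
The unique maximizer is denoted by $P(z,b)$.

**Lemma 2.2** *Let $p=P(z,b)$. Then for all $y\in X$,*
$$b\langle F(z),z-y\rangle-\omega(y)+V(y,p)\le\Phi(z,b).$$

*Proof.* The left side equals $\Phi(z,b)-\langle bF(z)+\nabla\omega(p),y-p\rangle$. The inner product is nonnegative by optimality of $p$. □

## 3. Algorithm

As in [20], each iteration first tries a Newton step and tests it with $f$. If the test fails, we advance an auxiliary point $z$ and a weight $b$. The aim is to increase $b$ quickly while keeping $\Phi(z,b)$ bounded above.

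Let $r>0$ and $b_0>0$ be fixed. Given $z\in X$ and $b,\gamma>0$, put $p=P(z,b)$ and let $q\in X$ solve
$$\big\langle\gamma b\,[F(z)+F'(z)(q-z)]+\nabla\omega(q)-\nabla\omega(p),\,y-q\big\rangle\ge0\quad\text{for all }y\in X. \tag{4}$$
For a $G$-norm this is a strongly monotone affine problem on $X$. Put $d=q-z$ and $\bar s=\gamma/(1+\gamma)$. For $0\le s\le\bar s$ define
$$e(s):=F(z+sd)-F(z)-sF'(z)d,\qquad g(s):=\langle F(z+sd)-F(z),d\rangle,$$
$$D(s):=b\,g(s)+\frac{r^\nu b_0}{\nu b}\,s,\qquad
\theta(s):=\frac{(1+\gamma)\,b\,\|e(s)\|_*}{(s/\bar s)^{1/\nu}D(s)^{1/\nu'}}\quad(s>0),\qquad\theta(0):=0 .$$
By monotonicity, $g$ is nonnegative and nondecreasing. Finally, let $\alpha_j:=\frac12\big(1-(4/5)^j\big)$ for $j\ge0$.

**Algorithm 3.1**

**Step 0.** Choose $x^0\in X$, $r>0$ and a prox-function $\omega$ centered at $x^0$. If $F(x^0)=0$, stop. Set $z:=x^0$, $b:=b_0:=r^{\nu-1}/\|F(x^0)\|_*$, $\gamma:=1$ and $k:=0$.

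**Step 1.** If $f(x^k)=0$, stop.

**Step 2.** Put $\lambda_k:=|x^k-H(x^k)|$ and find $w^k\in X$ with
$$\langle F(x^k)+(F'(x^k)+\lambda_kI)(w^k-x^k),\,y-w^k\rangle\ge0\quad\text{for all }y\in X. \tag{5}$$

**Step 3.** If $f(w^k)\le f(x^k)/(k+2)$, set $x^{k+1}:=w^k$, increase $k$ by one and return to Step 1.

**Step 4.** Compute $p=P(z,b)$ and the solution $q$ of (4).

**Step 5.** If $\theta(\bar s)\le1$, set $s:=\bar s$ and $\gamma^+:=\frac98\gamma$ (a *full step*). Otherwise bisect $[0,\bar s]$. For $j=1,2,\dots$, let $s$ be the midpoint of the current interval, and

- if $\theta(s)>1$, keep the left half;
- if $\theta(s)<\alpha_j$, keep the right half;
- otherwise accept $s$ and set $\gamma^+:=(8/9)^j\gamma$ (a *damped step*).

**Step 6.** Replace $(z,b,\gamma)$ by $(z+sd,\ b/(1-s),\ \gamma^+)$. Let $x^{k+1}$ be a point with the smallest value of $f$ among $x^k$, $w^k$ and the new $z$. Increase $k$ by one and return to Step 1.

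We call Steps 4–6 an *anchored step*. It needs one Jacobian and one subproblem (4), however many bisections occur. A full step multiplies $b$ by $1+\gamma$.

**Proposition 3.1** *Algorithm 3.1 is well defined.*

*Proof.* In Step 2 we have $\lambda_k>0$, because $x^k\notin S$. By Lemma 2.1(i) and Definition 2.1, the mappings in (4) and (5) are continuous, strictly monotone and coercive on $X$. Hence $q$ and $w^k$ exist and are unique.

The denominator of $\theta(s)$ is at least a positive multiple of $s$, and $e(s)=o(s)$. Thus $\theta$ is continuous on $[0,\bar s]$. During the bisection, $\theta<1/2$ at the left endpoint and $\theta>1$ at the right endpoint. The intervals therefore cannot shrink to a point, and Step 5 is finite. □

## 4. Global and superlinear convergence

We assume that the algorithm does not stop, since otherwise it has found a solution. Let $(z^i,b_i,\gamma_i)$ be the state after $i$ anchored steps and put $p^i=P(z^i,b_i)$. Let $q^i$, $s_i$ and $D_i=D(s_i)$ belong to the step taken from this state.

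Fix $x^*\in S$ and a number $R\ge r$ such that
$$\omega(y)\le R^\nu/\nu\quad\text{for all }y\in X\text{ with }\|y-x^*\|\le r. \tag{6}$$
Then $\|x^0-x^*\|\le R$. For a $G$-norm one may take $R=\|x^0-x^*\|+r$. Put
$$A:=(R/r)^\nu\|F(x^0)\|_*+R,\qquad\Psi(z,b):=\Phi(z,b)+\frac{r^\nu b_0}{\nu b}.$$

The analysis rests on the following descent inequality.

**Proposition 4.1** *Let $0<s\le\bar s$ and $\theta(s)\le1$. Put $z^+=z+sd$, $b^+=b/(1-s)$ and $t=s/(\gamma(1-s))$. Then*
$$\Psi(z^+,b^+)\le\Psi(z,b)-\frac1\nu D(s)-\frac t\nu\|q-p\|^\nu .$$

*Proof.* Write $u=s/\bar s$ and $\Lambda=F(z)+F'(z)d$. Then $0<t\le u\le1$, and
$$b^+-b=b^+s=t\gamma b,\qquad b^+(z^+-q)=b(z-q)=-bd,$$
$$b^+F(z^+)-bF(z)=t\gamma b\,\Lambda+b^+e(s).$$
Consequently, for $y\in X$,
$$b^+\langle F(z^+),z^+-y\rangle-b\langle F(z),z-y\rangle=-b\,g(s)+\langle t\gamma b\,\Lambda+b^+e(s),q-y\rangle .$$
By (4) and the definition of $V$,
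$$\gamma b\langle\Lambda,q-y\rangle\le\langle\nabla\omega(q)-\nabla\omega(p),y-q\rangle=V(y,p)-V(y,q)-V(q,p).$$
We combine these relations with Lemma 2.2. Since $t\le1$, the term $tV(y,p)$ is absorbed, and we obtain
$$b^+\langle F(z^+),z^+-y\rangle-\omega(y)\le\Phi(z,b)-b\,g(s)-tV(q,p)+E,$$
where $E=b^+\|e(s)\|_*\|q-y\|-\frac t\nu\|q-y\|^\nu$.

Now $b^+/t=(1+\gamma)b/u$, so that $b^+\|e(s)\|_*/t=\theta(s)\,(D(s)/u)^{1/\nu'}$. Young's inequality gives
$$E\le\frac t{\nu'}\,\theta(s)^{\nu'}\frac{D(s)}u\le\frac{D(s)}{\nu'} .$$
Maximize over $y$ and use $1/b^+=(1-s)/b$. This yields
$$\Psi(z^+,b^+)\le\Psi(z,b)-D(s)+D(s)/\nu'-tV(q,p),$$
which implies the assertion. □

Let $t_i$ be the value of $t$ in the step from $(z^i,b_i,\gamma_i)$.

**Lemma 4.1** *After $l$ anchored steps the following hold.*

*(i) $\sum_{i<l}\big(D_i+t_i\|q^i-p^i\|^\nu\big)+\|p^l-x^*\|^\nu\le(2R)^\nu$.*

*(ii) $\gamma_l\le b_l/b_0$ and $\|z^l-x^*\|\le4R\,(b_l/b_0)^{1/2}$.*

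*(iii) $f(z^l)\le3A^2(b_0/b_l)^{1/2}$.*

*Proof.* (i) Since $\omega(y)\ge\|y-x^0\|^\nu/\nu$, Young's inequality gives $\Phi(x^0,b_0)\le r^\nu/\nu'$. Hence $\Psi(x^0,b_0)\le r^\nu$. Monotonicity gives $\langle F(z^l),z^l-x^*\rangle\ge0$, so Lemma 2.2 with $y=x^*$ shows that
$$\nu\Psi(z^l,b_l)\ge\|p^l-x^*\|^\nu-R^\nu .$$
Sum Proposition 4.1 over the steps and use $\nu r^\nu+R^\nu\le(2R)^\nu$.

(ii) The first bound follows by induction. A damped step decreases $\gamma$ and increases $b$. A full step with $\gamma\ge1/8$ multiplies $b$ by at least $9/8$. A full step with $\gamma<1/8$ leaves $\gamma^+<1$.

For the second bound, the identity $b^+z^+=bz+(b^+-b)q$ shows that $z^l$ is a convex combination of $x^0,q^0,\dots,q^{l-1}$. The weight of $q^i$ is $\beta_i=t_i\gamma_ib_i/b_l\le t_ib_l/b_0$. By (i) and Hölder's inequality,
$$\|z^l-x^*\|\le2R+\Big(\sum_{i<l}\beta_i\|q^i-p^i\|^\nu\Big)^{1/\nu}\le2R+2R\,(b_l/b_0)^{1/\nu}.$$

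(iii) Write $z=z^l$, $\beta=(b_0/b_l)^{1/2}$ and $a=A-R=R^\nu/(rb_0)$. Given $y\in X$, let $\tau=r/\max\{r,\|y-x^*\|\}$ and $y_\tau=x^*+\tau(y-x^*)$. From $\langle F(z),z-x^*\rangle\ge0$, $\Phi(z,b_l)\le r^\nu$ and (6),
$$\tau b_l\langle F(z),z-y\rangle\le b_l\langle F(z),z-y_\tau\rangle\le r^\nu+R^\nu/\nu\le\tfrac32R^\nu .$$
By (ii), $1/\tau\le(\|y-z\|+4R/\beta)/r$. Thus
$$\langle F(z),z-y\rangle\le\tfrac32a\beta^2\|y-z\|+6aR\beta .$$
It follows that $f(z)\le\frac98a^2\beta^4+6aR\beta\le3A^2\beta$. □

Global convergence does not require (1).

**Theorem 4.1** *Let $F$ be continuously differentiable and monotone on $X$, and let $S\ne\emptyset$. Then $f(x^k)\to0$. If $S$ is bounded, then $\operatorname{dist}(x^k,S)\to0$. In particular, if $F'$ is positive definite on $X$, then $\{x^k\}$ converges to the unique solution.*

*Proof.* The sequence $\{f(x^k)\}$ is nonincreasing. If only finitely many anchored steps occur, Step 3 gives $f(x^k)\to0$. Otherwise, by Step 6 and Lemma 4.1(iii), it suffices to show that $b_i\to\infty$.

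Suppose $\{b_i\}$ is bounded. By Lemma 4.1, so are $\{\gamma_i\}$, $\{z^i\}$ and $\{p^i\}$. Taking $y=p$ in (4) and using Lemma 2.1(i), we get
$$\tfrac2\nu\|q-p\|^{\nu-1}\le\gamma b\,\|F(z)+F'(z)(p-z)\|_* .$$
Hence $\{q^i\}$ is bounded too. It follows that $\|e(\bar s)\|_*\le C\bar s$ and $D(\bar s)\ge\bar s/C$ in all steps, for some constant $C$. Therefore $\theta(\bar s)=O(\gamma^{1/\nu})$, and every step with sufficiently small $\gamma$ is full.

On the other hand, the sum of $\gamma_i$ over the full steps is finite, because $\{b_i\}$ is bounded. A full step multiplies $\gamma$ by $9/8$, and a damped step multiplies it by at most $8/9$. Hence $\gamma_i\to0$. All late steps are then full and increase $\gamma_i$, a contradiction.

The second assertion follows from Lemma 2.1(iii). A positive definite Jacobian makes $F$ strictly monotone, so that $S$ is a single point. □

We next show that each damped step produces a large descent, and that the descent grows geometrically with the number of bisections. This is the purpose of the increasing thresholds $\alpha_j$.

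**Lemma 4.2** *If (1) holds, every damped step satisfies $(\gamma^+)^{-\nu}\le(8M)^\nu D(s)$.*

*Proof.* Let $s$ be accepted at the $j$-th bisection, and let $s'=s-2^{-j}\bar s$ be the left endpoint of the current interval. Then $\theta(s')\le\alpha_{j-1}$, so
$$\theta(s)-\theta(s')\ge\alpha_j-\alpha_{j-1}=\tfrac18(4/5)^j .$$
Applied to $z$ and $z+\sigma d$, condition (1) gives $\|e'(\sigma)\|_*\le Mg(\sigma)$. Since $g$ is nondecreasing,
$$b\,\|e(s)-e(s')\|_*\le M2^{-j}\bar s\,D(s).$$
The denominator of $\theta$ is nondecreasing, $(1+\gamma)\bar s=\gamma$, and $s/\bar s\ge2^{-j}$. Therefore
$$\theta(s)-\theta(s')\le\frac{M\gamma\,2^{-j}D(s)}{(s/\bar s)^{1/\nu}D(s)^{1/\nu'}}\le M\gamma\,2^{-j/2}D(s)^{1/\nu}.$$
As $4\sqrt2/5>9/8$, the two estimates give $8M\gamma\,(8/9)^jD(s)^{1/\nu}\ge1$. □

We can now prove the main theorem.

**Theorem 4.2** *In addition to the assumptions of Theorem 4.1, let (1) hold. Let $R\geq r$ satisfy (6) and put $\rho=\max\{1,MR\}$. Then for every $k\ge0$,*
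$$f(x^k)\le3A^2\Big(1+\frac{k^{1/\nu}}{80\rho}\Big)^{-k/8}. \tag{7}$$
*The first $k$ iterations use at most $2k$ Jacobians, at most $2k$ subproblems (4) and (5), and at most $3k+1+9\ln(17\rho)$ values of $F$.*

*Proof.* Among the first $k$ iterations, let $l_N$ end at Step 3 and let $l=k-l_N$ contain an anchored step. Let $l_F$ be the number of full steps and $l_B$ the total number of bisections.

A full step decreases $\gamma^{-\nu}$ by $(1-(8/9)^\nu)\gamma^{-\nu}$, which is at least $(4/9)^\nu\gamma^{-\nu}$. By Lemma 4.2, a damped step increases $\gamma^{-\nu}$ by at most $(8M)^\nu D_i$. Since $\gamma_0=1$, Lemma 4.1(i) yields
$$\gamma_l^{-\nu}+(4/9)^\nu\sum_{i<l,\ i\text{ full}}\gamma_i^{-\nu}\le1+(16MR)^\nu\le(17\rho)^\nu. \tag{8}$$
We have $\gamma_l=(9/8)^{l_F-l_B}$, so (8) implies
$$l_B\le l_F+9\ln(17\rho). \tag{9}$$
The number of values of $F$ is at most $1+k+l+l_B$. This proves the operation counts.

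By (8), the sum of $\gamma_i^{-\nu}$ over the full steps is at most $(40\rho)^\nu$. The function $x\mapsto\ln(1+x^{-1/\nu})$ is convex and decreasing on $(0,\infty)$. Jensen's inequality therefore gives
$$\frac{b_l}{b_0}\ge\prod_{i<l,\ i\text{ full}}(1+\gamma_i)\ge\Big(1+\frac{l_F^{1/\nu}}{40\rho}\Big)^{l_F}. \tag{10}$$

Suppose first that $k\ge36\ln(17\rho)$. Since $l\le l_F+l_B$, (9) gives $l_N+2l_F\ge3k/4$. Hence $l_F\ge k/4$ or $l_N\ge k/4$. If $l_F\ge k/4$, then (7) follows from $f(x^k)\le f(z^l)$, Lemma 4.1(iii) and (10). If $l_N\ge k/4$, we use Step 3, the bound $f(x^0)\le\frac12\|F(x^0)\|_*^2\le A^2/2$, and the inequality $j!\ge j^{j/2}$. They give
$$f(x^k)\le\frac{f(x^0)}{(l_N+1)!}\le\frac{A^2}2\Big(1+\frac k4\Big)^{-k/8},$$
which implies (7).

Finally, suppose that $k<36\ln(17\rho)$. The function $(\ln(17\rho))^{3/2}/\rho$ is decreasing for $\rho\ge1$, so
$$\Big(1+\frac{k^{1/\nu}}{80\rho}\Big)^{k/8}\le\exp\Big(\frac{k^{3/2}}{640\rho}\Big)\le\exp\Big(\frac{216(\ln17)^{3/2}}{640}\Big)<6 .$$
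Now (7) follows from $f(x^k)\le A^2/2$. □

Condition (1) was used only on the segments $[z^i,z^{i+1}]$. Suppose that $F'$ is positive definite and locally Lipschitz continuous on $X$. The proof of Theorem 4.1 and Lemma 2.1(iii) show that $\{z^i\}$ is finite or convergent. On its closed convex hull, $F$ is strongly monotone with Lipschitz Jacobian, so (1) holds there for some $M$. Thus (7) applies to every such solvable problem, with $M$ the constant of that hull.

The local analysis follows the usual argument for regularized Newton methods [10, 11].

**Theorem 4.3** *In addition to the assumptions of Theorem 4.1, let $S$ be bounded. Suppose that for some $\delta,\eta>0$, the Jacobian is Lipschitz continuous on $U=\{x\in X\mid\operatorname{dist}(x,S)\le\delta\}$ and*
$$\operatorname{dist}(x,S)\le\eta\,|x-H(x)|\quad\text{for all }x\in U. \tag{11}$$
*Then all late iterations end at Step 3, and $\{x^k\}$ converges Q-quadratically to a solution.*

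*These hypotheses hold, in particular, if $F'$ is positive definite at a solution and Lipschitz continuous near it.*

*Proof.* Put $\varepsilon_k=\operatorname{dist}(x^k,S)$. By Theorem 4.1, $\varepsilon_k\to0$. Below, $k$ is large and $C$ denotes constants independent of $k$. Write $x,w,\lambda$ for $x^k,w^k,\lambda_k$, let $\bar x$ be the projection of $x$ onto $S$, and put $B=F'(x)+\lambda I$.

The set $U$ is compact and convex, so $H$ is Lipschitz continuous on it. With (11) this gives $\varepsilon_k/\eta\le\lambda\le C\varepsilon_k$. Add (5), with $y=\bar x$, to the inequality $\langle F(\bar x),w-\bar x\rangle\ge0$. We obtain
$$\lambda|w-\bar x|^2\le\langle B(w-\bar x),w-\bar x\rangle\le\langle F(\bar x)-F(x)-B(\bar x-x),w-\bar x\rangle\le C\varepsilon_k^2|w-\bar x| .$$
Hence $|w-x|\le C\varepsilon_k$, and $w\in U$. By (5), for all $y\in X$,
$$\langle F(w),w-y\rangle\le\langle F(w)-F(x)-B(w-x),w-y\rangle .$$
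Together with (11) and Lemma 2.1(ii), this gives
$$f(w^k)\le\tfrac12\|F(w)-F(x)-B(w-x)\|_*^2\le C\varepsilon_k^4\le Cf(x^k)^2. \tag{12}$$

In every iteration $f(x^{k+1})\le f(w^k)$. Thus (12) shows that $(k+2)f(x^k)\to0$, and then that the test in Step 3 eventually always succeeds. From then on $|x^{k+1}-x^k|\le C\varepsilon_k$ and $\varepsilon_{k+1}^2\le Cf(x^{k+1})\le C\varepsilon_k^4$. So $\{x^k\}$ converges to some $\hat x\in S$, and
$$|x^{k+1}-\hat x|\le C\sum_{i>k}\varepsilon_i\le C\varepsilon_k^2\le C|x^k-\hat x|^2 .$$

For the last assertion, let $F'(x^*)$ be positive definite. Near $x^*$, the mapping $F$ is strongly monotone and Lipschitz continuous, with constants $\mu$ and $L$, say. Put $v=x-H(x)$. Adding $\langle F(x)-v,x^*-H(x)\rangle\ge0$ and $\langle F(x^*),H(x)-x^*\rangle\ge0$ gives
$$\mu|x-x^*|^2\le\langle F(x)-F(x^*)+x-x^*,v\rangle\le(L+1)|x-x^*|\,|v|$$
for $x\in X$ near $x^*$. Hence $x^*$ is isolated in the convex set $S$, so $S=\{x^*\}$, and (11) holds. □

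## 5. Optimality of the global rate

In this section $X=R^n$, $x^0=0$, and $\|\cdot\|$ is the $\ell_\nu$ norm. Thus $f=\frac12\|F\|_*^2$. We consider deterministic methods that receive, at each query point, the value of $F$ and its derivatives of all orders.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [13]. A chain-type mapping is also the basis of the lower bound in [9]. Here the links and weights of the chain are chosen so that (3) holds.

**Theorem 5.1** *Let $M,\Delta>0$, $N\ge1$, $m=N+1$ and $n=2m^2$. For every deterministic method making $N$ queries, there is a $C^\infty$ mapping $F$ with the following properties. It satisfies (1), its Jacobian is positive definite everywhere, the level sets of $f$ are bounded, and its zero satisfies $\|x^*\|\le\Delta$. The output $y$ of the method satisfies*
$$\|F(y)\|_*\ge\frac{\|F(0)\|_*}{2m}\Big(1+\frac{9m^{1/\nu}}{M\Delta}\Big)^{-2N}.$$

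*Proof.* Put $\kappa=1+9m^{1/\nu}/(M\Delta)$, $c=m^{1/2-1/\nu}$ and $M_0=3c/\kappa$. We construct a mapping with constant $M_0$ and with $M_0\|x^*\|\le M\Delta$. Replacing it by $x\mapsto F(Mx/M_0)$, a scaling fixed in advance, then proves the theorem.

*The mapping.* Choose a $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,1]$, $0\le\phi'\le1$, and $\phi'=1$ on $[2,\infty)$. Let $\psi(t)=\int_0^t(1-e^{-\phi(\sigma)})\,d\sigma$. Then $\psi=0$ on $(-\infty,1]$, and
$$0\le\psi'<1,\qquad0\le\psi''\le1-\psi',\qquad\psi(t)\ge t-3 .$$
By the intermediate value theorem, $\kappa\psi(\tau)=\tau$ for some $\tau\in(1,3\kappa/(\kappa-1)]$.

Split $x\in R^n$ into $m$ blocks $x_i\in R^{2m}$. Let $u_1,\dots,u_m\in R^{2m}$ satisfy $|u_i|=1$ and $\|u_i\|_\infty\le m^{-1/2}$. Hölder's inequality gives $\|u_i\|\le1/c$ and $\|u_i\|_*\le\sqrt2\,c$. With $\xi_i=\langle u_i,x_i\rangle$ and $\pi_i=\kappa^{-2(i-1)}$, define
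$$F_1(x)=x_1-\tau u_1,\qquad F_i(x)=\pi_i\big(x_i-\kappa\psi(\xi_{i-1})u_i\big)\quad(2\le i\le m).$$
The zero of $F$ has blocks $x_i^*=\tau u_i$. Hence
$$M_0\|x^*\|\le\frac{3\tau m^{1/\nu}}\kappa\le\frac{9m^{1/\nu}}{\kappa-1}=M\Delta .$$
If $F(x)$ stays bounded, then $x_1,x_2,\dots$ are bounded in turn. So the level sets of $f$ are bounded.

Since $\kappa\pi_i=\sqrt{\pi_i\pi_{i-1}}$ and $(\psi')^2\le\psi'$,
$$\begin{aligned}\langle F'(x)h,h\rangle&\ge\sum_{i=1}^m\pi_i|h_i|^2-\frac12\sum_{i=2}^m\big(\pi_i|h_i|^2+\pi_{i-1}\psi'(\xi_{i-1})|h_{i-1}|^2\big)\\&\ge\frac12\sum_{i=1}^m\pi_i(1-\psi'(\xi_i))|h_i|^2 .\end{aligned}$$
Thus $F'(x)$ is positive definite. Since also $\kappa\pi_{i+1}=\pi_i/\kappa$,
$$\|F''(x)[h,h]\|_*\le\frac{\sqrt2\,c}\kappa\sum_{i<m}\pi_i\psi''(\xi_i)|h_i|^2\le M_0\langle F'(x)h,h\rangle .$$
This is (3).

*The choice of the $u_i$.* Let $y^1,\dots,y^N$ be the queries and $y^m=y$ the output. When $y^j$ is presented, consider the polytope of vectors in $[-1,1]^{2m}$ that are orthogonal to the $j$-th blocks of $y^1,\dots,y^j$. It is defined by at most $m$ equations, so a vertex has at least $m$ coordinates equal to $\pm1$. Normalize such a vertex to obtain $u_j$.

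With this rule, $\xi_i(y^j)=0$ for all $i\ge j$. Hence $F_{i+1}(x)=\pi_{i+1}x_{i+1}$ near $y^j$ for $j\le i<m$. The answer at $y^j$ therefore depends only on $u_1,\dots,u_j$, and all answers are consistent with the final mapping.

*The residual.* At the output, put $\zeta_i=|\xi_i(y)-\tau|$, so that $\zeta_m=\tau$. The function $\psi$ is $1$-Lipschitz and $\kappa\psi(\tau)=\tau$. Hence $\zeta_1\le|F_1(y)|$ and $\zeta_i\le|F_i(y)|/\pi_i+\kappa\zeta_{i-1}$. It follows that
$$\tau\le\sum_{i=1}^m\kappa^{m+i-2}|F_i(y)|\le\kappa^{2N}\sqrt m\,|F(y)|\le\kappa^{2N}\sqrt m\,\|F(y)\|_* .$$
Since $\|F(0)\|_*=\tau\|u_1\|_*\le\tau\sqrt{2m}$, the proof is complete. □

**Corollary 5.1** *For $\rho,K\ge1$ put*
$$N^*(\rho,K):=(\rho K)^{\nu/(\nu+1)}+\frac K{\ln(2+K/\rho^\nu)} .$$
*All implied constants below depend only on $\nu$.*

*(i) In the general setting of Theorem 4.2, Algorithm 3.1 attains $f(x^k)\le A^2e^{-K}$ with $O(N^*(\rho,K))$ evaluations and subproblems.*

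*(ii) In the setting of this section, let $\rho=M\Delta\ge1$ and $K\ge\max\{1,\ln\rho\}$. Consider all monotone mappings, in all dimensions, that satisfy (1) and have a zero with $\|x^*\|\le\Delta$. The least number of queries, counting the output as one, with which a deterministic method guarantees $\|F(y)\|_*\le e^{-K}\|F(0)\|_*$ is $\Theta(N^*(\rho,K))$.*

*Proof.* Let $\Gamma(k)=k\ln(1+k^{1/\nu}/\rho)$. We first check that $\Gamma(N^*)=\Theta(K)$. If $K\le\rho^\nu$, then $N^*=\Theta((\rho K)^{\nu/(\nu+1)})=O(\rho^\nu)$, and so $\Gamma(N^*)=\Theta((N^*)^{1+1/\nu}/\rho)=\Theta(K)$. If $K=v\rho^\nu$ with $v\ge1$, then $N^*=\Theta(\rho^\nu v/\ln(2+v))$, and the logarithm in $\Gamma(N^*)$ is $\Theta(\ln(2+v))$. Note also that $\Gamma(k)/k$ is increasing.

(i) By (7) and concavity of the logarithm, $f(x^k)\le3A^2e^{-\Gamma(k)/640}$. Thus $k=O(N^*)$ iterations suffice. The term $\ln(17\rho)$ in the operation count is also $O(N^*)$.

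(ii) For the upper bound, scale $F$ so that $\|F(0)\|_*=\Delta$. Apply (i) with $r=\Delta$, $R=4\Delta$ and the $\ell_\nu$ prox-function of Section 2. Then $A=O(\Delta)$, and the claim follows on replacing $K$ by $2K+O(1)$.

Conversely, suppose that $m$ queries, including the output, suffice. Adding one query if necessary, we may assume $m\geq2$. Theorem 5.1 gives
$$K\le\ln(2m)+18\,\Gamma(m).$$
Suppose $m\le\sigma N^*$ with $\sigma\le1$. Since $N^*\le3\rho^{\nu/(\nu+1)}K$ and $\ln\rho\le K$, we have $\ln(2m)\le\frac\nu{\nu+1}K+6\sigma K$. Moreover, $\Gamma(m)\le\sigma\Gamma(N^*)=O(\sigma K)$. For sufficiently small $\sigma$, depending only on $\nu$, these three inequalities are contradictory. □

## 6. Concluding remarks

Replacing the trust region safeguard of [20] by descent on an anchored gap function removes the level set assumption from the global theorem. The quadratic rate then holds on any closed convex set, under an error bound and local Lipschitz continuity of the Jacobian. For quasi-self-concordant mappings the same algorithm has the global superlinear rate (7), which involves no modulus of monotonicity and no bound on the skew part of the Jacobian.

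The estimates count evaluations and exactly solved subproblems. When $\omega$ is not quadratic, subproblem (4) is not affine, although it requires no further evaluations of $F$. The lower bound concerns deterministic methods in high dimension and the whole class (1). Better bounds are possible in fixed dimension or on smaller classes, and we have not treated randomized methods or inexact subproblems.
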